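\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ff}{\mathbf{f}}

\title{Constructing convex and coherent risk measures by regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elicitable risk measure is estimated from covariates by minimising its score, plus a penalty, over a model. We determine when the fitted values are again convex risk measures of the observed losses, for every weighted sample. We assume that the score is continuously differentiable in the forecast and strictly accuracy rewarding, and that constant forecasts are not penalised. The model and the penalty are otherwise arbitrary. Our conditions are necessary and sufficient. In particular, apart from evaluating a risk measure bucket by bucket, the only coherent regression is asymmetric least squares with a Dirichlet energy as penalty. One continuous covariate can be smoothed in this way. In contrast, if the fit is a convex risk measure and the model contains two functions of the covariate with a joint density, then the fit almost surely interpolates the data. For joint Value-at-Risk and Expected Shortfall regression, with a smooth Fissler--Ziegel score and separate penalties, one continuous covariate is already too many: a monotone and convex Expected Shortfall fit is almost surely a mean regression that ignores the confidence level.
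\end{abstract}

\section{Introduction}

A risk measure is elicitable if it minimises an expected score, and it is convex if it rewards diversification. The interplay of these requirements is well understood for unconditional risk measures. Under mild assumptions, the elicitable convex risk measures are shortfall risk measures and the elicitable coherent ones are expectiles, see \citet{Weber2006}, \citet{Bellini2015}, \citet{Ziegel2016} and \citet{Delbaen2016}. \citet{Ince2025} take a constructive view. They start from a multiplicative score and ask which features of the score make its minimiser monotone, translation invariant, positively homogeneous or convex. A main reason for wanting a score, however, is regression. There the score is minimised over functions of a covariate, which range from linear models \citep{Newey1987,Dimitriadis2019} and splines \citep{Schnabel2009} to neural networks \citep{Coache2023}. The reported risk is then a fitted value, and it need not inherit the properties for which the risk measure was chosen. In linear expectile regression, two portfolios can each have fitted risk zero in every state while their sum has positive fitted risk in some state (Example~\ref{ex:linear}).

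We therefore pose the question of \citet{Ince2025} for the whole regression. Given covariates $w_j$, weights $p_j$ and losses $x_j$, one minimises
\begin{equation}\label{eq:problem}
 \sum_{j=1}^n p_j\,S\big(f(w_j),x_j\big)+J(f)
\end{equation}
over functions $f$, where the penalty $J$ is infinite outside the model. For which pairs $(S,J)$ are the fitted values convex, or coherent, risk measures of $(x_1,\dots,x_n)$, whatever the covariates and weights? Closest in spirit is \citet{Aichele2025}, who argue that an estimator should itself obey the axioms of \citet{Artzner1999}, and who represent coherent estimators as suprema of linear ones. Such a representation does not tell which scores, models and penalties produce a coherent estimator, and we are not aware of an earlier answer to this question.

We answer it for all scores that are continuously differentiable in the forecast and strictly accuracy rewarding, and all penalties that vanish on constants. Neither the score nor the penalty is assumed to be convex, the penalty need not be smooth, and minimisers need not be unique. One solution is always available, namely to split the covariates into buckets and to evaluate a convex shortfall risk measure in each. We show that every other solution has a score with derivative $-e^{\kappa z}\ell(x-z)$, where $\kappa\ge0$ and $\ell$ is convex, and a penalty whose gradient is given by a convex Markov generator (Theorem~\ref{thm:convex}). Coherence leaves only the asymmetric squared error, combined with a Dirichlet energy (Theorem~\ref{thm:coherent}). Thus, although expectiles have infinitely many consistent scores, only one of them, up to a factor, can pool information coherently.

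The characterisation limits what such regressions can learn. One continuous covariate can be smoothed coherently. If the model contains two functions of the covariate with a joint density, then a monotone and convex fit almost surely returns the observed losses unchanged (Theorem~\ref{thm:two}). For Expected Shortfall, fitted jointly with Value-at-Risk under a smooth Fissler--Ziegel score and separate penalties, a similar collapse occurs with a single continuous covariate (Theorem~\ref{thm:ES}).

Several ingredients have precedents. The rigidity of the model resembles the theorem of \citet{Ando1966} on contractive projections. The link between order preserving resolvents and energies goes back to \citet{Beurling1958}, and to \citet{Cipriani2003} for convex energies. In that theory the score is the squared error and the energy is assumed to be quadratic or convex, whereas here the form of both has to be derived. Theorem~\ref{thm:two} uses the classical fact that points of the plane have zero capacity. This fact also underlies the degeneracy of Laplacian regularisation found by \citet{Nadler2009}, and \citet{Hino2025} uses the associated logarithmic cutoff to prove that certain diffusions have martingale dimension one.

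Section~\ref{sec:setting} sets up the regression problem. Section~\ref{sec:main} derives the conditions on the score and on the penalty, proves that they suffice, and treats two covariates. Section~\ref{sec:examples} gives examples, Section~\ref{sec:ES} turns to Expected Shortfall, and Section~\ref{sec:conclusion} concludes.

\section{Regression with scoring functions}\label{sec:setting}

\subsection{Preliminaries}

Positive values are losses. Vectors are ordered componentwise, $\|\cdot\|$ is the maximum norm, and a real number also denotes the corresponding constant vector or function. A map $r:\R^n\to\R$ is \emph{monotone} if $x\le y$ implies $r(x)\le r(y)$, \emph{translation invariant} if $r(x+c)=r(x)+c$ for $c\in\R$, and \emph{positively homogeneous} if $r(tx)=tr(x)$ for $t\ge0$. A vector-valued map has one of these properties, or is convex, if this is true of each component.

\begin{lemma}\label{lem:basic}
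Let $r:\R^n\to\R$ be convex with $r(c)=c$ for all $c\in\R$. Then $r$ is translation invariant. If also $r(y)\le0$ for all $y\le0$, then $r$ is monotone and $1$-Lipschitz.
\end{lemma}

\begin{proof}
For $t\in(0,1)$ we have $r(x+y)\le(1-t)\,r\big(x/(1-t)\big)+t\,r(y/t)$. Let $t\downarrow0$ and use the continuity of $r$. For $y=c$ this gives $r(x+c)\le r(x)+c$, and the same inequality for $x+c$ and $-c$ gives equality. For $y\le0$ it gives $r(x+y)\le r(x)$. Finally, $x\le x'+\|x-x'\|$ yields the Lipschitz bound.
\end{proof}

\begin{definition}[Regular score]
A map $S:\R^2\to[0,\infty)$ is a \emph{regular score} if $S(x,x)=0$ for all $x$, the derivative $h(z,x):=-\partial_zS(z,x)$ exists and is jointly continuous, and $(x-z)\,h(z,x)>0$ for $x\ne z$. It is a \emph{Bregman score} if $h(z,x)/(x-z)$ does not depend on $x$.
\end{definition}

The sign condition is what we mean by strictly accuracy rewarding. Bregman scores elicit the mean \citep{Gneiting2011}.

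\subsection{Fitted risk measures}

Let $\W$ be a non-empty set of covariate values.

\begin{definition}[Penalty and trace]
A \emph{penalty} is a map $J:\R^\W\to[0,\infty]$ that vanishes on constant functions. Its \emph{model} is $\M:=\{f:J(f)<\infty\}$. Its \emph{trace} on a finite set $V\subseteq\W$ is
\[
 J_V(z):=\sup_{\varepsilon>0}\ \inf\big\{J(f):\|f|_V-z\|<\varepsilon\big\},\qquad z\in\R^V.
\]
\end{definition}

An unpenalised model corresponds to $J=0$ on $\M$. Each trace is lower semicontinuous and vanishes on constants. The number $J_V(f|_V)$ increases with $V$, and $\bar J(f):=\sup_VJ_V(f|_V)\le J(f)$ is the lower semicontinuous envelope of $J$ for pointwise convergence.

A \emph{design} is a finite list of covariates $w_1,\dots,w_n\in\W$, possibly with repetitions, and weights $p_1,\dots,p_n>0$. The weights need not sum to one, so they absorb any tuning parameter. A \emph{sample} is a design together with losses $x\in\R^n$. With $V:=\{w_1,\dots,w_n\}$, a \emph{fit} is a minimiser of
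\begin{equation}\label{eq:objective}
 z\mapsto\sum_{j=1}^np_j\,S(z_{w_j},x_j)+J_V(z),\qquad z\in\R^V.
\end{equation}
Equivalently, a fit is the limit on $V$ of a minimising sequence for \eqref{eq:problem}. A \emph{selection} for a design is a map $R:\R^n\to\R^V$ such that $R(x)$ is a fit for every $x$.

\begin{definition}[Convex and coherent risk regression]
The pair $(S,J)$ is a \emph{convex risk regression} if every design admits a monotone and convex selection. It is a \emph{coherent risk regression} if every design admits a monotone, convex and positively homogeneous selection.
\end{definition}

Constant losses $c$ have the unique fit $c$. By Lemma~\ref{lem:basic}, every convex selection is therefore translation invariant, and the components of the selections above are convex, respectively coherent, risk measures.

Two covariate values lie in the same \emph{bucket} if all $f\in\M$ agree on them. Replacing $\W$ by the set of buckets does not change the regression. Hence we assume in Section~\ref{sec:main}, without loss of generality, that $\M$ separates the points of $\W$. We then say that $J$ \emph{pools} if some trace is not identically zero. If $J$ does not pool, then each bucket is fitted from its own observations alone.

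\section{Constructing convex risk regressions}\label{sec:main}

Throughout this section $S$ is a regular score and $J$ is a penalty whose model separates points.

\subsection{Conditions on the score}

The first result is a version of the characterisation of \citet{Weber2006} and \citet{Bellini2015}, combined with Osband's principle \citep{Gneiting2011}. We give a proof because our hypotheses differ from theirs.

\begin{proposition}\label{prop:score}
If every design admits a convex selection, then
\begin{equation}\label{eq:factor}
 h(z,x)=g(z)\,\ell(x-z),
\end{equation}
where $g$ is continuous and positive with $g(0)=1$, and $\ell:=h(0,\cdot)$ is convex and non-decreasing. Moreover, $z\mapsto\sum_jp_jS(z,x_j)$ has a unique minimiser $\rho_p(x)$ on $\R$, and
\begin{equation}\label{eq:sign}
 \operatorname{sign}\rho_p(x)=\operatorname{sign}\sum_jp_j\,\ell(x_j).
\end{equation}
\end{proposition}

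\begin{proof}
We use designs with a single covariate value, for which the trace vanishes. Every fit $z$ lies in $[\min x,\max x]$ and solves $\sum_jp_jh(z,x_j)=0$. By Lemma~\ref{lem:basic}, convex selections are translation invariant, monotone and $1$-Lipschitz.

Suppose that a sample has two fits $z^-<z^+$. Append an observation $y$ with weight one, and let $r(y)$ be the value at $(x,y)$ of a convex selection for the enlarged design. Then $r(z^\pm)=z^\pm$. As $r$ is convex and $1$-Lipschitz, $r(y)=y$ for all $y\ge z^+$. For $y>\max x$ this violates the first-order condition. Hence the fit is unique.

Let $x<z<y$. By uniqueness and compactness, the minimiser of $(1-t)S(\cdot,x)+tS(\cdot,y)$ moves continuously from $x$ to $y$ as $t$ runs through $[0,1]$. It therefore equals $z$ for some $t$, and this $t$ is determined by
\begin{equation}\label{eq:twopoint}
 \frac t{1-t}=-\frac{h(z,x)}{h(z,y)}.
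\end{equation}
By translation invariance, the same $t$ belongs to the triple $x-z<0<y-z$. Thus $h(z,x)/\ell(x-z)=h(z,y)/\ell(y-z)$ whenever $x<z<y$. Calling the common value $g(z)$ gives \eqref{eq:factor}.

Call a sample \emph{balanced} if $\sum_jp_j\ell(x_j)=0$. By \eqref{eq:twopoint}, a balanced sample with one negative and one positive loss has fit $0$. After splitting weights, every balanced sample is a union of such pairs and of observations at $0$, so it has fit $0$ too. If $\sum_jp_j\ell(x_j)>0$, then the sample is the union of a balanced sample, possibly empty, and of positive losses. Every $z<0$ then scores worse than $0$, and $0$ violates the first-order condition, so $\rho_p(x)>0$. The negative case is symmetric, which proves \eqref{eq:sign}.

Let $u<u'$. Choose $y\in\{-1,0,1\}$ and $q>0$ with $\ell(u)+q\ell(y)=0$. For $p=(1,q)$ we have $\rho_p(u',y)\ge\rho_p(u,y)=0$, so $\ell(u')\ge\ell(u)$ by \eqref{eq:sign}. Next choose $y$ and $q$ with $\ell(u)+\ell(u')+q\ell(y)=0$, and put $m:=(u+u')/2$. For $p=(1,1,q)$ we have $\rho_p(u,u',y)=\rho_p(u',u,y)=0$. Convexity gives $\rho_p(m,m,y)\le0$, that is, $2\ell(m)\le\ell(u)+\ell(u')$. Being continuous, $\ell$ is convex.
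\end{proof}

Unless the score elicits the mean, monotonicity is a consequence of convexity.

\begin{lemma}\label{lem:monotone}
If $S$ is not a Bregman score and every design admits a convex selection, then $(S,J)$ is a convex risk regression.
\end{lemma}

\begin{proof}
Given a design, split each observation into two of half the weight. Let $\tilde R$ be a convex selection for the doubled design. Then $R(x):=\tilde R(x,x)$ is a convex selection for the original one.

Let $x\le0$. The function $t\mapsto\ell(x_j+t)+\ell(x_j-t)$ is convex, even, and non-positive at $0$. It is not constant, since otherwise $\ell$ would be linear. Hence it vanishes at some $t_j$. Put $t=(t_1,\dots,t_n)$. For the losses $(x+t,x-t)$, the observations at each covariate value are balanced. So $0$ is the only minimiser of the sum in \eqref{eq:objective}, and it also minimises $J_V$. The same holds for $(x-t,x+t)$. Convexity gives $R(x)\le0$, and Lemma~\ref{lem:basic} applies.
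\end{proof}

\subsection{Conditions on the penalty}

The following maps generate Markov chains under convex expectations, see \citet{Nendel2021}.

\begin{definition}[Convex generator]
A map $A:\R^V\to\R^V$ is a \emph{convex generator} if $A(0)=0$, $A(z+c)=A(z)$ for all $c\in\R$, and each $A_i$ is convex and is non-decreasing in $z_k$ for every $k\ne i$.
\end{definition}

It follows that $A_i$ is locally Lipschitz and non-increasing in $z_i$, and that
\begin{equation}\label{eq:maxprinciple}
 A_i(z)\le0\quad\text{if }z_i=\max z,\qquad A_i(z)\ge0\quad\text{if }z_i=\min z.
\end{equation}
The next proposition is the core of the argument. It shows that a convex fit excludes all constraints and all kinks in the traces.

\begin{proposition}\label{prop:penalty}
Let $(S,J)$ be a convex risk regression and $V\subseteq\W$ be finite. Then $J_V$ is finite and continuously differentiable on $\R^V$, and there is a convex generator $A$ such that
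\begin{equation}\label{eq:gradient}
 \partial_iJ_V(z)=-g(z_i)\,A_i(z)\qquad\text{for all }z\in\R^V,\ i\in V.
\end{equation}
\end{proposition}

\begin{proof}
As $\ell$ may have a kink at $0$, we place two observations at each covariate value. Choose points $a<0<b$ at which $\ell$ is differentiable, and note that $\ell'(b)\ge\ell(b)/b>0$. There are $q_1,q_2>0$ such that $\psi(u):=q_1\ell(u+a)+q_2\ell(u+b)$ satisfies $\psi(0)=0$ and $\psi'(0)=1$. Since $\psi$ is non-decreasing, $\psi(u)/u$ extends to a positive continuous function. Hence
\[
 \Psi(z,x):=\sum_{i\in V}\int_{z_i}^{x_i}g(t)\,\psi(x_i-t)\,dt,\qquad z,x\in\R^V,
\]
is bounded below on each bounded set by a positive multiple of $\|z-x\|^2$.

For $\lambda>0$ and $x\in\R^V$, place at each $i\in V$ the losses $x_i+a$ and $x_i+b$ with weights $\lambda q_1$ and $\lambda q_2$. Up to a term free of $z$, the objective \eqref{eq:objective} equals $\lambda\Psi(z,x)+J_V(z)$. By assumption it has a minimiser $R_\lambda(x)$ that is monotone and convex in $x$. Since $R_\lambda(c)=c$, the map $R_\lambda$ is translation invariant and $1$-Lipschitz.

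\emph{Step 1: the closure $D$ of $\{J_V<\infty\}$ is $\R^V$.} By the Arzel\`a--Ascoli theorem, $R_\lambda$ converges along a sequence $\lambda\to\infty$ to a monotone, convex and translation invariant map $\Pi:\R^V\to D$. For every $z$ with $J_V(z)<\infty$ we have $\Psi(R_\lambda(x),x)\le\Psi(z,x)+J_V(z)/\lambda$. Hence $\Pi(x)$ minimises $\Psi(\cdot,x)$ over $D$. In particular, $D$ is the set of fixed points of $\Pi$, so it is invariant under adding constants. Minimality of $\Pi(x)$ among the points $\Pi(x)+c$ gives
\[
 \sum_{i\in V}g\big(\Pi_i(x)\big)\,\psi\big(x_i-\Pi_i(x)\big)=0.
\]
The $i$-th term has the sign of $x_i-\Pi_i(x)$. Consequently,
\begin{equation}\label{eq:comparable}
 \Pi(x)\le x\ \text{ or }\ \Pi(x)\ge x\qquad\Longrightarrow\qquad x\in D.
\end{equation}
Let $z,z'\in D$ and $x=tz+(1-t)z'$. Convexity gives $\Pi(x)\le x$ for $t\in[0,1]$, and $\Pi(x)\ge x$ for all other real $t$. Monotonicity gives $\Pi(z\wedge z')\le z\wedge z'$. By \eqref{eq:comparable}, $D$ is a linear space that is closed under minima. It contains the constants and separates points, so it contains a vector $z$ with distinct coordinates. The vectors $z\wedge c$, $c\in\R$, span $\R^V$. Thus $D=\R^V$ and $\Pi$ is the identity.

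\emph{Step 2: construction of $A$.} As in the Yosida approximation, put $A^\lambda(x):=\lambda\,(R_\lambda(x)-x)$. Each $A^\lambda$ is a convex generator. By Step 1, the points of the form $x=R_\mu(y)$ are dense in $\R^V$. Fix one. Since $x$ minimises $\mu\Psi(\cdot,y)+J_V$, there is a constant $C$ with
\[
 J_V(z)\ge J_V(x)-C\|z-x\|\qquad\text{whenever }\|z\|\le\|x\|.
\]
The point $z=R_\lambda(x)$ satisfies $\|z\|\le\|x\|$ and $\lambda\Psi(z,x)+J_V(z)\le J_V(x)$. Hence $\lambda\|z-x\|^2\le C'\|z-x\|$, with $C'$ independent of $\lambda$, that is, $\|A^\lambda(x)\|\le C'$. A family of finite convex functions that is pointwise bounded on a dense set is uniformly bounded and equi-Lipschitz on bounded sets \citep[Theorem~10.6]{Rockafellar1970}. So $A^\lambda$ converges locally uniformly, along a sequence $\lambda\to\infty$, to a convex generator $A$.

\emph{Step 3: differentiability.} Fix $M>0$. For all large $\lambda$ and all $z$ with $\|z\|<M$, the map $x\mapsto z-A^\lambda(x)/\lambda$ sends $\{\|x\|\le M+1\}$ into itself and has Lipschitz constant at most $1/2$ there. Its fixed point $x^\lambda(z)$ is continuous in $z$ and satisfies $R_\lambda(x^\lambda(z))=z$. In particular, $J_V(z)<\infty$. For $\|z\|,\|z'\|<M$, the minimality of $z$ and of $z'$ gives
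\[
 \lambda\sum_i\int_{z_i}^{z_i'}g(t)\,\psi\big(x_i^\lambda(z)-t\big)\,dt
 \le J_V(z')-J_V(z)\le
 \lambda\sum_i\int_{z_i}^{z_i'}g(t)\,\psi\big(x_i^\lambda(z')-t\big)\,dt.
\]
Hence $J_V$ is continuously differentiable on $\{\|z\|<M\}$, with
\[
 \partial_iJ_V(z)=g(z_i)\,\lambda\,\psi\big(x_i^\lambda(z)-z_i\big)
 =g(z_i)\,\lambda\,\psi\big(-A_i^\lambda(x^\lambda(z))/\lambda\big).
\]
Let $\lambda\to\infty$ along the sequence from Step 2. Since $x^\lambda(z)\to z$ and $\psi'(0)=1$, we obtain \eqref{eq:gradient}.
\end{proof}

The factor $g$ has no influence on the unconditional risk measure. Pooling, however, almost determines it.

\begin{proposition}\label{prop:tilt}
In the setting of Proposition~\ref{prop:penalty}, suppose that $J_V$ is not identically zero. Then $g(z)=e^{\kappa z}$ for some $\kappa\ge0$, and
\begin{equation}\label{eq:euler}
 J_V(z+c)=e^{\kappa c}J_V(z),\qquad \kappa J_V(z)=-\sum_{i\in V}e^{\kappa z_i}A_i(z).
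\end{equation}
If $\kappa=0$, then there are constants $c_{ik}=c_{ki}\ge0$ such that
\begin{equation}\label{eq:graph}
 J_V(z)=\frac12\sum_{\{i,k\}\subseteq V}c_{ik}\,(z_i-z_k)^2.
\end{equation}
\end{proposition}

\begin{proof}
In the coordinates $u_i=\int_0^{z_i}g(t)\,dt$, the gradient of $J_V$ is $-A$. The map $A$ is differentiable almost everywhere, and the derivative of a gradient is symmetric wherever it exists. At each point of differentiability we therefore have
\begin{equation}\label{eq:symmetry}
 c_{ik}(z):=g(z_i)\,\partial_kA_i(z)=g(z_k)\,\partial_iA_k(z).
\end{equation}
This matrix has non-negative off-diagonal entries. Its rows, and hence its columns, sum to zero.

As $A$ is locally Lipschitz and not constant, there are $i\ne k$ and a set $Z$ of positive measure on which $A$ is differentiable and $\partial_kA_i>0$. The derivative of $A$ is the same at $z$ and at $z+c$. So, by \eqref{eq:symmetry}, the ratio $g(z_i+c)/g(z_k+c)$ does not depend on $c$ when $z\in Z$. The set
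\[
 \{d\in\R:\ g(c+d)=g(c)\,g(d)\text{ for all }c\in\R\}
\]
thus contains the uncountably many numbers $z_i-z_k$, $z\in Z$. It is a closed subgroup of $\R$, hence equal to $\R$. Therefore $g(z)=e^{\kappa z}$ for some $\kappa\in\R$.

By \eqref{eq:gradient}, the functions $J_V(\cdot+c)$ and $e^{\kappa c}J_V$ have the same gradient, and both vanish at $0$. This is the first identity in \eqref{eq:euler}. Differentiating it at $c=0$ gives the second. At points of differentiability, convexity and $A(0)=0$ give $A_i(z)\le\sum_k\partial_kA_i(z)\,z_k$ for all $i$, so
\[
 \kappa J_V(z)\ge-\sum_{i,k}c_{ik}(z)\,z_k=0.
\]
As $J_V>0$ on a non-empty open set, $\kappa\ge0$.

If $\kappa=0$, then the convex functions $A_i$ sum to zero, so each is linear. Hence $A_i(z)=\sum_kc_{ik}(z_k-z_i)$ with constant coefficients, and \eqref{eq:graph} follows by integration.
\end{proof}

\subsection{Characterisation}

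The necessary conditions turn out to be sufficient. The objective need not be convex in $z$, so we argue by comparison.

\begin{proposition}[First-order condition]\label{prop:foc}
Assume \eqref{eq:factor}, with $g$ and $\ell$ as in Proposition~\ref{prop:score}. Fix a design whose trace $J_V$ is continuously differentiable and satisfies \eqref{eq:gradient} for a convex generator $A$. Then the following hold:
\begin{enumerate}
\item Truncating $z$ from above or from below at a constant does not increase $J_V(z)$.
\item For every $x$ there is exactly one fit $R(x)$. It is the unique solution $z$ of
\begin{equation}\label{eq:foc}
 H_i(z,x):=\sum_{j:\,w_j=i}p_j\,\ell(x_j-z_i)+A_i(z)=0,\qquad i\in V.
\end{equation}
\item The map $R$ is monotone, translation invariant and convex.
\end{enumerate}
\end{proposition}

\begin{proof}
Except at finitely many points, $c\mapsto J_V(z\wedge c)$ has derivative $-g(c)\sum_{i:z_i>c}A_i(z\wedge c)$, which is non-negative by \eqref{eq:maxprinciple}. So $J_V(z\wedge c)\le J_V(z)$, and likewise $J_V(z\vee c)\le J_V(z)$. This proves i). Truncation to $[\min x,\max x]$ does not increase the scores either, so a fit exists by compactness. Every fit solves \eqref{eq:foc}, because the objective has partial derivatives $-g(z_i)H_i(z,x)$.

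We claim that
\begin{equation}\label{eq:comparison}
 H(z,x)\ge0\ge H(z',x)\qquad\Longrightarrow\qquad z\le z'.
\end{equation}
Suppose that $d:=\max(z-z')>0$. Then $y:=z'+d-z\ge0$, and $I:=\{k:y_k=0\}$ is non-empty. Choose $i\in I$ with $z_i=\max_{k\in I}z_k$. We have
\[
 A_i(z)\le A_i(z+y)=A_i(z'),\qquad \ell(x_j-z_i)\le\ell(x_j-z_i')\quad\text{whenever }w_j=i.
\]
Since $H_i(z,x)\ge0\ge H_i(z',x)$, all these are equalities and $H_i(z,x)=0$. The function $\ell$ is strictly increasing on $[0,\infty)$, so $x_j<z_i$ whenever $w_j=i$. Therefore $A_i(z)>0$. The convex function $t\mapsto A_i(z+ty)$ takes equal values at $0$ and $1$, so it is positive for all $t<0$. But for very negative $t$, the $i$-th coordinate of $z+ty$ is the largest. This contradicts \eqref{eq:maxprinciple} and proves \eqref{eq:comparison}.

Item ii) follows. For iii), note that $H$ is non-decreasing in $x$, unchanged when one constant is added to both arguments, and jointly convex. If $x\le x'$, then $H(R(x),x')\ge0$, so $R(x)\le R(x')$. Translation invariance follows from ii). Finally, for $t\in[0,1]$,
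\[
 H\big(tR(x)+(1-t)R(x'),\ tx+(1-t)x'\big)\le0,
\]
and \eqref{eq:comparison} gives convexity.
\end{proof}

\begin{theorem}[Convex risk regressions]\label{thm:convex}
Let $S$ be a regular score and $J$ a penalty whose model separates points. The following are equivalent:
\begin{enumerate}
\item $(S,J)$ is a convex risk regression.
\item Every sample has exactly one fit, and for every design the fit is a monotone, translation invariant and convex function of the losses.
\item It holds that $h(z,x)=g(z)\,\ell(x-z)$, where $g$ is continuous and positive with $g(0)=1$, and $\ell$ is convex and non-decreasing. Moreover, either $J$ does not pool, or there is $\kappa\ge0$ such that $g(z)=e^{\kappa z}$ and, for every finite $V$, the trace $J_V$ is finite and continuously differentiable and
\[
 z\mapsto\big(-e^{-\kappa z_i}\,\partial_iJ_V(z)\big)_{i\in V}
\]
is a convex generator.
\end{enumerate}
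If $S$ is not a Bregman score, then these statements hold as soon as every design admits a convex selection.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:score}--\ref{prop:tilt} show that i) implies iii). Proposition~\ref{prop:foc} shows that iii) implies ii), where $A=0$ if $J$ does not pool. Clearly ii) implies i). The last assertion is Lemma~\ref{lem:monotone}.
\end{proof}

We call $J$ a \emph{Dirichlet energy} if all its traces are of the form \eqref{eq:graph}. Examples are the energies of finite weighted graphs and the resistance forms of \citet{Kigami2001}. The first part of the next theorem concerns scores that depend only on the forecast error. The multiplicative scores by which \citet{Ince2025} obtain translation invariance are of this type.

\begin{theorem}[Error scores and coherence]\label{thm:coherent}
Let $S$ be a regular score and $J$ a penalty whose model separates points. If $J$ pools, then the following hold:
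\begin{enumerate}
\item Suppose that $S(z,x)=L(x-z)$. Then $(S,J)$ is a convex risk regression if and only if $L'$ is convex and $J$ is a Dirichlet energy.
\item $(S,J)$ is a coherent risk regression if and only if $J$ is a Dirichlet energy and, for some $\beta>0$ and $\tau\in[\frac12,1)$,
\begin{equation}\label{eq:als}
 S(z,x)=\beta\,\big|\tau-1_{x\le z}\big|\,(x-z)^2.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In i) we have $g=1$ and $\ell=L'$. Necessity follows from Propositions~\ref{prop:score} and~\ref{prop:tilt}. Conversely, a convex $\ell$ that is negative on $(-\infty,0)$ is non-decreasing, and \eqref{eq:graph} has the convex generator $A_i(z)=\sum_kc_{ik}(z_k-z_i)$. So Theorem~\ref{thm:convex} applies.

For sufficiency in ii), use i) and note that $H$ in \eqref{eq:foc} is positively homogeneous. For necessity, let $x<0<y$, with weights that balance these losses. By positive homogeneity and \eqref{eq:sign}, the same weights balance $tx$ and $ty$ for every $t>0$. Letting $t\downarrow0$ gives
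\[
 \frac{\ell(x)}{\ell(y)}=\lim_{t\downarrow0}\frac{\ell(tx)}{\ell(ty)}=\frac{\ell'(0-)\,x}{\ell'(0+)\,y},
\]
where $0<\ell'(0-)\le\ell'(0+)$ by convexity. Hence $\ell(u)=2\beta\,|\tau-1_{u\le0}|\,u$ with $\beta>0$ and $\tau\in[\frac12,1)$.

Choose $V$ with $J_V\not\equiv0$ and place one observation of weight one at each of its points. As $\ell$ is onto, every $z\in\R^V$ solves \eqref{eq:foc} for some $x$. Then $tz$ is the fit for $tx$, which gives $A(tz)=tA(z)$ for $t>0$. Take $i,k$ and $Z$ as in the proof of Proposition~\ref{prop:tilt}, and $z\in Z$ with $z_i\ne z_k$. The derivative of $A$ is the same at $z$ and at $tz$, so \eqref{eq:symmetry} shows that $e^{\kappa t(z_i-z_k)}$ does not depend on $t$. Thus $\kappa=0$. This gives \eqref{eq:als}, and $J$ is a Dirichlet energy by i).
\end{proof}

\begin{corollary}[Unpenalised models]\label{cor:unpenalised}
If $(S,J)$ is a convex risk regression and $J=0$ on $\M$, then $J$ does not pool.
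\end{corollary}

\begin{proof}
The traces take only the values $0$ and $\infty$, and they are finite by Proposition~\ref{prop:penalty}.
\end{proof}

\subsection{The number of covariates}

For $\kappa>0$ the traces are not quadratic. They are, however, comparable to quadratic forms, with constants that do not depend on $V$.

\begin{lemma}\label{lem:sandwich}
Let $(S,J)$ be a convex risk regression with $g(z)=e^{\kappa z}$, $\kappa\ge0$. For every finite $V$ there is a form $B(y,z)=\sum_{\{i,k\}\subseteq V}c_{ik}(y_i-y_k)(z_i-z_k)$ with $c_{ik}\ge0$ such that, for all $M>0$,
\[
 \tfrac12e^{-3\kappa M}B(z,z)\le J_V(z)\le e^{\kappa M}B(z,z)\qquad\text{whenever }\|z\|\le M.
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:tilt} we may assume that $\kappa>0$ and $J_V\not\equiv0$. Let $Q=(c_{ik})$ be a limit of derivatives of $A$ along points of differentiability that tend to $0$. By \eqref{eq:symmetry}, $Q$ is symmetric, with non-negative off-diagonal entries and zero row sums. So $B(y,z):=-y^\top Qz$ has the stated form. Passing to the limit in the subgradient inequality gives $A(z)\ge Qz$ for all $z$. By \eqref{eq:euler},
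\[
 \kappa J_V(z)\le B(e^{\kappa z},z)\le\kappa e^{\kappa M}B(z,z).
\]
For the lower bound, put $u:=e^{\kappa(z-M)}$, whose entries lie in $[e^{-2\kappa M},1]$. The path $y(t):=\kappa^{-1}\log(1+t(u-1))$, $t\in[0,1]$, joins $0$ to $z-M$. Along it,
\[
 \frac d{dt}J_V(y(t))=\frac1\kappa\sum_i(1-u_i)\,A_i(y(t))
 \ge\frac1\kappa B\big(u,y(t)\big)\ge\frac t{\kappa^2}B(u,u)\ge t\,e^{-4\kappa M}B(z,z).
\]
Here we used that $y_i(t)$ has slope at least $t/\kappa$ as a function of $u_i$, and that $u_i$ has slope at least $\kappa e^{-2\kappa M}$ as a function of $z_i$. It remains to integrate and to use $J_V(z)=e^{\kappa M}J_V(z-M)$.
\end{proof}

\begin{theorem}[Two continuous covariates]\label{thm:two}
Let $S$ be a regular score, $(S,J)$ a convex risk regression, and $\ff=(f_1,f_2)$ a pair of functions in $\M$. There is a Lebesgue null set $N\subseteq\R^2$ such that the following hold:
\begin{enumerate}
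\item $\bar J\big(1_{\{\ff=y\}}\big)=0$ for every $y\notin N$.
\item If $\ff(w_1),\dots,\ff(w_n)$ are distinct and lie outside $N$, then for all weights and losses the fit is $z_{w_j}=x_j$, $j=1,\dots,n$.
\end{enumerate}
In particular, if the covariates are independent copies of a random element $W$ and $\ff(W)$ has a Lebesgue density, then the fit almost surely interpolates the losses.
\end{theorem}

\begin{proof}
If $J$ does not pool, there is nothing to prove. Otherwise Lemma~\ref{lem:sandwich} applies.

For i) it suffices to treat $y\in(-M,M)^2$ for each integer $M$. Truncate $f_1$ and $f_2$ at $\pm M$. This leaves the level sets in question unchanged. By Proposition~\ref{prop:foc}\,i), the truncated functions, which we denote by the same letters, satisfy $K:=\bar J(f_1)+\bar J(f_2)<\infty$. With $|\cdot|$ the Euclidean norm, define
\[
 \varphi_m(y):=\min\Big\{1,\ \frac1m\Big(\log\frac1{m|y|}\Big)^+\Big\}\quad\text{for }y\in\R^2\setminus\{0\},\qquad\varphi_m(0):=1.
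\]
These functions are Lipschitz with compact support, converge pointwise to $1_{\{0\}}$, and satisfy $\int|\nabla\varphi_m|^2=2\pi/m$. Integrating the gradient along a segment and using Jensen's inequality gives
\[
 \int_{\R^2}\big(\varphi_m(a-y)-\varphi_m(b-y)\big)^2\,dy\le\frac{2\pi}m\,|a-b|^2,\qquad a,b\in\R^2.
\]
For every finite $V$, the two bounds of Lemma~\ref{lem:sandwich} therefore yield
\[
 \int_{\R^2}J_V\big(\varphi_m(\ff-y)\big)\,dy
 \le\frac{2\pi e^\kappa}m\big(B(f_1,f_1)+B(f_2,f_2)\big)
 \le\frac{4\pi e^{\kappa+3\kappa M}K}m,
\]
where functions are restricted to $V$. As $V$ varies, the integrands form an upward directed family of non-negative continuous functions. For such a family the integral commutes with the supremum \citep[Proposition~7.12]{Folland1999}. So the last bound also holds with $\bar J$ in place of $J_V$. By Fatou's lemma, $\liminf_m\bar J(\varphi_m(\ff-y))=0$ for almost every $y$. Lower semicontinuity of $\bar J$ proves i).

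For ii), let $V=\{w_1,\dots,w_n\}$. By i), $J_V$ vanishes at every unit vector. The lower bound of Lemma~\ref{lem:sandwich} gives $B=0$, and the upper bound then gives $J_V\equiv0$.
\end{proof}

For closed models of continuous functions, two covariates cannot even be approximated uniformly.

\begin{corollary}\label{cor:square}
Let $S$ be a regular score and $(S,J)$ a convex risk regression on $\W=[0,1]^2$, where the model need not separate points. Suppose that $J$ is lower semicontinuous for pointwise convergence and that all functions in $\M$ are continuous. Then all $f_1,f_2\in\M$ satisfy
\[
 \sup_{(s,t)\in[0,1]^2}\max\big\{|f_1(s,t)-s|,\ |f_2(s,t)-t|\big\}\ge\tfrac12,
\]
which is the error attained by constants.
\end{corollary}

\begin{proof}
Otherwise, by the Poincar\'e--Miranda theorem, the range of $\ff$ contains a neighbourhood of $(\frac12,\frac12)$. Apply Theorem~\ref{thm:two} on the set of buckets and choose $y\notin N$ in this neighbourhood. As $J=\bar J$, the function $1_{\{\ff=y\}}$ lies in $\M$ and is thus continuous. It is not constant, which contradicts the connectedness of the square.
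\end{proof}

\section{Examples: familiar and new}\label{sec:examples}

We first revisit regressions in common use, and then construct convex and coherent ones.

\begin{example}[Linear expectile regression]\label{ex:linear}
Take the score \eqref{eq:als} with $\tau=3/4$ and the unpenalised model of affine functions on $\R$. Consider covariates $(0,1,2,2)$ with weights $(2,2,1,1)$, and the losses
\[
 x=(0,0,1,-3),\qquad x'=(0,0,-3,1).
\]
For both portfolios the conditional expectile is zero at each covariate value, so the fit is zero. For $x+x'=(0,0,-2,-2)$ the fitted line is $f(w)=0.6-w$, since its residuals $-0.6$, $0.4$ and $-0.6$ solve the normal equations. At $w=0$ neither portfolio has any loss, yet merging them raises the fitted risk from $0$ to $0.6$. By Corollary~\ref{cor:unpenalised}, no unpenalised linear model with more buckets than dimensions gives a convex risk regression, whatever the regular score.
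\end{example}

\begin{example}[Shape constraints and smoothers]
Let $\W=\R$ and let $S$ be any regular score. None of the following gives a convex risk regression. Isotonic models and models with a Lipschitz bound have traces that take the value $\infty$. The total variation penalty has the trace $|z_1-z_2|$ on two points, which is not differentiable. The cubic spline penalty $\int(f'')^2$ has, on three equidistant points, a trace that is a positive multiple of $(z_1-2z_2+z_3)^2$. Truncating $(0,1,2)$ to $(0,1,1)$ increases it, contrary to Proposition~\ref{prop:foc}\,i).
\end{example}

\begin{example}[A coherent smoother]\label{ex:sobolev}
Let $\W=\R$, and $J(f)=\int(f')^2$ for absolutely continuous $f$, with $J=\infty$ otherwise. On $w_1<\dots<w_m$ the trace is
\[
 J_V(z)=\sum_{i=1}^{m-1}\frac{(z_{i+1}-z_i)^2}{w_{i+1}-w_i}.
\]
By Theorem~\ref{thm:coherent}, the score \eqref{eq:als} gives a coherent risk regression. The minimiser of \eqref{eq:problem} is linear between the sampled covariates and constant beyond them. Thus the forecast at every $w\in\R$, sampled or not, is a coherent risk measure of the losses. The model contains $\arctan$, and by \eqref{eq:foc} the fit never interpolates non-constant losses. Hence Theorem~\ref{thm:two} has no analogue for a single function with a density.
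\end{example}

\begin{example}[Convex regressions with a non-quadratic penalty]
Let $\gamma>0$, and let $\ell$ be convex with $u\,\ell(u)>0$ for $u\ne0$. Put
\[
 S(z,x)=\int_z^xe^{2\gamma t}\,\ell(x-t)\,dt,\qquad J(f)=\int\big((e^{\gamma f})'\big)^2.
\]
The traces are $\sum_{\{i,k\}}c_{ik}(e^{\gamma z_i}-e^{\gamma z_k})^2$, where $c_{ik}=1/|w_i-w_k|$ for neighbours and $c_{ik}=0$ otherwise. They satisfy \eqref{eq:gradient} with
\[
 A_i(z)=2\gamma\sum_kc_{ik}\big(e^{\gamma(z_k-z_i)}-1\big),
\]
which is a convex generator. So $(S,J)$ is a convex risk regression with $\kappa=2\gamma$, and it is not coherent. Together with Theorem~\ref{thm:coherent}\,i), this shows that every pair $(\kappa,\ell)$ in Theorem~\ref{thm:convex} occurs with a penalty that pools.
\end{example}

\section{Extension to higher-order elicitability}\label{sec:ES}

Expected Shortfall (ES) at level $\alpha\in(0,1)$ is elicitable jointly with Value-at-Risk (VaR) \citep{Fissler2016}, and the regressions of \citet{Dimitriadis2019} and \citet{Patton2019} rest on this fact. Write $v$ for the VaR forecast and $z$ for the ES forecast. By a \emph{smooth Fissler--Ziegel score} we mean
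\[
 \mathbf S(v,z,x)=(1_{x\le v}-\alpha)\big(G(v)-G(x)\big)
 +\theta(z)\Big(v+\frac{(x-v)^+}{1-\alpha}-z\Big)+\Theta(z)-\Theta(x),
\]
where $G$ is continuous and non-decreasing, $\theta:\R\to(0,\infty)$ is continuously differentiable with $\theta'<0$, and $\Theta'=\theta$. With it we associate the regular Bregman score
\[
 S_0(z,x):=\theta(z)(x-z)+\Theta(z)-\Theta(x),
\]
which elicits the mean and does not involve $\alpha$.

Let $J^1$ and $J^2$ be penalties for VaR and ES, whose models need not separate points. A \emph{joint fit} is a minimiser $(v,z)\in\R^V\times\R^V$ of
\begin{equation}\label{eq:joint}
 \sum_{j=1}^np_j\,\mathbf S(v_{w_j},z_{w_j},x_j)+J_V^1(v)+J_V^2(z).
\end{equation}

\begin{theorem}[Expected Shortfall]\label{thm:ES}
Let $\mathbf S$ be a smooth Fissler--Ziegel score. Suppose that every design admits a selection of joint fits whose ES component is monotone and convex. Then the following hold:
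\begin{enumerate}
\item $(S_0,J^2)$ is a convex risk regression.
\item $J^1_V\equiv0$ for every finite set $V$ whose points are separated by the model of $J^2$.
\item If $w_1,\dots,w_n$ lie in distinct buckets of $J^2$, then the fitted VaR is $v_{w_j}=x_j$, and the fitted ES is the fit of the mean regression $(S_0,J^2)$.
\end{enumerate}
The condition in iii) holds almost surely if the covariates are independent copies of $W$ and $f(W)$ has a continuous distribution for some $f$ in the model of $J^2$.
\end{theorem}

\begin{proof}
Dividing \eqref{eq:joint} by a constant, we may assume that $\theta'(0)=-1$. For $i\in V$, let $P_i$ be the total weight at $i$ and $F_i$ the weighted empirical distribution of the losses there. Put
\[
 y_i(t):=t+\frac1{1-\alpha}\int(x-t)^+\,dF_i(x),\qquad s_i:=\min_ty_i(t).
\]
The convex function $y_i$ is minimised exactly at the $\alpha$-quantiles of $F_i$, and $s_i$ is the ES of $F_i$ \citep{Rockafellar2002}. We write $y(v):=(y_i(v_i))_{i\in V}$. Up to a constant, \eqref{eq:joint} equals
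\begin{equation}\label{eq:split}
 \sum_{i\in V}P_i\Big[q_i(v_i)+\theta(z_i)\big(y_i(v_i)-s_i\big)\Big]+J_V^1(v)
 +\sum_{i\in V}P_i\,S_0(z_i,s_i)+J_V^2(z),
\end{equation}
where $q_i\ge0$ is the expectation of the first term of $\mathbf S$ minus its minimum. This term is a consistent score for the quantile \citep{Gneiting2011}, so $q_i$ vanishes at every $\alpha$-quantile of $F_i$. If all $F_i$ have a common $\alpha$-quantile $c$, then $v=c$ makes the first two terms of \eqref{eq:split} vanish. In that case the ES component of every joint fit minimises
\begin{equation}\label{eq:mean}
 z\mapsto\sum_{i\in V}P_i\,S_0(z_i,s_i)+J_V^2(z).
\end{equation}

\emph{Step 1: proof of i).} Fix $V$ and $(P_i)$. For $c\le0$ and $s\ge c$, place at each $i$ the losses $c$ and $s_i$ with weights $\alpha P_i$ and $(1-\alpha)P_i$. Then $c$ is a common $\alpha$-quantile and $s_i$ is the ES at $i$. Hence the selected ES component $T_c(s)$ minimises \eqref{eq:mean}. The map $T_c$ is monotone and convex, it is $1$-Lipschitz by Lemma~\ref{lem:basic}, and $T_c(0)=0$. Along a sequence $c\to-\infty$ it converges to a monotone and convex map $T$ on $\R^V$. By lower semicontinuity, $T(s)$ minimises \eqref{eq:mean}. For the score $S_0$, the objective \eqref{eq:objective} equals \eqref{eq:mean} up to a constant, with $s_i$ the weighted mean of the losses at $i$. Composing $T$ with these means proves i).

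From now on, let $V$ be separated by the model of $J^2$. By Propositions~\ref{prop:penalty} and~\ref{prop:foc}, there is a convex generator $A$, independent of the weights, such that $T(s)$ is the only minimiser of \eqref{eq:mean} and solves
\begin{equation}\label{eq:meanfoc}
 P_i\,(s_i-z_i)+A_i(z)=0,\qquad i\in V.
\end{equation}

\emph{Step 2: every sample on $V$ has a joint fit $(v^*,z^*)$ such that}
\begin{equation}\label{eq:dominated}
 z^*=T\big(y(v^*)\big)\le T\big(y(c)\big)\quad\text{for all }c\in\R,\qquad\|z^*\|\le\|x\|.
\end{equation}
Split each observation into at least $1/(1-\alpha)$ copies of equal weight. This does not change the objective. Let $(v^*,z^*)$ be the selected fit for the refined design. The norm bound follows from monotonicity. For fixed $v^*$, the objective equals \eqref{eq:mean} with $y(v^*)$ in place of $s$, up to a constant. Thus $z^*=T(y(v^*))$.

Raise the losses from $x$ to $x\vee c$. This does not lower the selected ES component and does not change $y(c)$. The vector $(x\vee c)-c$ is a convex combination of non-negative vectors $\xi$ that have, at each covariate value, the same weighted sum and at most one non-zero entry. Indeed, these are the vertices of a product of simplices. For each loss vector $c+\xi$, the number $c$ is a common $\alpha$-quantile and the ES at $i$ is $y_i(c)$. Its ES component is therefore $T(y(c))$. Convexity gives \eqref{eq:dominated}.

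\emph{Step 3: proof of ii).} Fix $v$ with $J_V^1(v)<\infty$, a point $i\in V$ and $c\in\R$. Let $\tilde v$ be $v$ with its $i$-th coordinate replaced by $c$. We show that $J_V^1(\tilde v)\le J_V^1(v)$. Starting from $v=0$ and changing one coordinate at a time then gives ii).

Choose $M>\max\{|c|,\|v\|\}$. For $\varepsilon\in(0,1)$ consider the sample with $P_i=\varepsilon$ and $F_i=\delta_c$, and with
\[
 P_k=\varepsilon^{-3},\qquad
 F_k=(1-\varepsilon^2)\big(\alpha\,\delta_{-M}+(1-\alpha)\,\delta_M\big)+\varepsilon^2\,\delta_{v_k}
 \qquad\text{for }k\ne i.
\]
Below, $C$ denotes positive constants that do not depend on $\varepsilon$. For $k\ne i$, the convex function $y_k$ has slope $-\varepsilon^2\alpha/(1-\alpha)$ on $(-M,v_k)$ and slope $\varepsilon^2$ on $(v_k,M)$. Also $y_i(c)=s_i=c$. Hence, for all $t\in\R$,
\begin{equation}\label{eq:slopes}
 y_k(c)-s_k\le C\varepsilon^2,\qquad
 \varepsilon^2|t-v_k|\le C\big(y_k(t)-s_k\big),\qquad
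 |t-c|\le C\big(y_i(t)-c\big).
\end{equation}
Take $(v^*,z^*)$ from Step 2 and put $z':=T(y(c))\ge z^*$. Both $z^*$ and $z'$ are bounded uniformly in $\varepsilon$. Subtracting their equations \eqref{eq:meanfoc} at $k\ne i$ gives
\[
 0\le z'_k-z_k^*=y_k(c)-y_k(v_k^*)+\varepsilon^3\big(A_k(z')-A_k(z^*)\big)\le C\varepsilon^2.
\]
Subtracting them at $i$ gives
\[
 \varepsilon\big(y_i(v_i^*)-c\big)=\varepsilon\,(z_i^*-z_i')+A_i(z')-A_i(z^*)\le C\varepsilon^2,
\]
because $z_i'\ge z_i^*$ and $A_i$ is locally Lipschitz and non-increasing in its $i$-th argument. By \eqref{eq:slopes}, $|v_i^*-c|\le C\varepsilon$.

Now compare the values of \eqref{eq:split} at $(v^*,z^*)$ and at $(v,z^*)$. As $v_k$ is the $\alpha$-quantile of $F_k$ for $k\ne i$, we obtain
\[
 J_V^1(v^*)+\varepsilon^{-3}\sum_{k\ne i}\theta(z_k^*)\big(y_k(v_k^*)-s_k\big)\le J_V^1(v)+C\varepsilon.
\]
Since $\theta(z_k^*)\ge\theta(M)>0$, \eqref{eq:slopes} gives $|v_k^*-v_k|\le C\varepsilon$. Thus $v^*\to\tilde v$ as $\varepsilon\downarrow0$, and lower semicontinuity yields $J_V^1(\tilde v)\le J_V^1(v)$.

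\emph{Step 4: proof of iii).} Here $F_{w_j}=\delta_{x_j}$, whose only $\alpha$-quantile and whose ES both equal $x_j$. By ii), \eqref{eq:split} is minimised exactly by $v=x$ and $z=T(x)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For regular scores and penalties that leave constants free, we have determined which regressions return convex or coherent risk measures for every weighted sample. Beyond bucketing, coherence singles out asymmetric least squares with a Dirichlet energy. A convex risk regression can smooth over one continuous covariate but not over two. A monotone and convex ES regression of the form \eqref{eq:joint} cannot pool quantile information across its buckets at all.

The results also indicate where to look when both diversification and several covariates are needed. One can use buckets. One can build a graph on the sampled covariates, to which Theorem~\ref{thm:coherent} applies with finite $\W$. One can also leave the form \eqref{eq:problem}, for instance by computing a kernel-weighted expectile separately at each covariate value. We have not treated non-differentiable scalar scores, penalised intercepts, or penalties that couple VaR and ES.

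\begin{thebibliography}{99}
\small

\bibitem[Aichele et~al.(2025)]{Aichele2025}
Aichele M, Cialenco I, Jelito D, Pitera M (2025) Coherent estimation of risk measures. arXiv:2510.05809.

\bibitem[And\^o(1966)]{Ando1966}
And\^o T (1966) Contractive projections in $L_p$ spaces. \emph{Pacific Journal of Mathematics} 17(3):391--405.

\bibitem[Artzner et~al.(1999)]{Artzner1999}
Artzner P, Delbaen F, Eber JM, Heath D (1999) Coherent measures of risk. \emph{Mathematical Finance} 9(3):203--228.

\bibitem[Bellini and Bignozzi(2015)]{Bellini2015}
Bellini F, Bignozzi V (2015) On elicitable risk measures. \emph{Quantitative Finance} 15(5):725--733.

\bibitem[Beurling and Deny(1958)]{Beurling1958}
Beurling A, Deny J (1958) Espaces de Dirichlet I. Le cas \'el\'ementaire. \emph{Acta Mathematica} 99:203--224.

\bibitem[Cipriani and Grillo(2003)]{Cipriani2003}
Cipriani F, Grillo G (2003) Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces. \emph{Journal f\"ur die reine und angewandte Mathematik} 562:201--235.

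\bibitem[Coache et~al.(2023)]{Coache2023}
Coache A, Jaimungal S, Cartea \'A (2023) Conditionally elicitable dynamic risk measures for deep reinforcement learning. \emph{SIAM Journal on Financial Mathematics} 14(4):1249--1289.

\bibitem[Delbaen et~al.(2016)]{Delbaen2016}
Delbaen F, Bellini F, Bignozzi V, Ziegel JF (2016) Risk measures with the CxLS property. \emph{Finance and Stochastics} 20(2):433--453.

\bibitem[Dimitriadis and Bayer(2019)]{Dimitriadis2019}
Dimitriadis T, Bayer S (2019) A joint quantile and expected shortfall regression framework. \emph{Electronic Journal of Statistics} 13(1):1823--1871.

\bibitem[Fissler and Ziegel(2016)]{Fissler2016}
Fissler T, Ziegel JF (2016) Higher order elicitability and Osband's principle. \emph{The Annals of Statistics} 44(4):1680--1707.

\bibitem[Folland(1999)]{Folland1999}
Folland GB (1999) \emph{Real Analysis}, 2nd ed. (Wiley).

\bibitem[Gneiting(2011)]{Gneiting2011}
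Gneiting T (2011) Making and evaluating point forecasts. \emph{Journal of the American Statistical Association} 106(494):746--762.

\bibitem[Hino(2025)]{Hino2025}
Hino M (2025) Martingale dimensions for a class of metric measure spaces. arXiv:2511.09930.

\bibitem[Ince et~al.(2025)]{Ince2025}
Ince A, Moresco M, Peri I, Pesenti SM (2025) Constructing elicitable risk measures. arXiv:2503.03471.

\bibitem[Kigami(2001)]{Kigami2001}
Kigami J (2001) \emph{Analysis on Fractals} (Cambridge University Press).

\bibitem[Nadler et~al.(2009)]{Nadler2009}
Nadler B, Srebro N, Zhou X (2009) Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. \emph{Advances in Neural Information Processing Systems} 22.

\bibitem[Nendel(2021)]{Nendel2021}
Nendel M (2021) Markov chains under nonlinear expectation. \emph{Mathematical Finance} 31(1):474--507.

\bibitem[Newey and Powell(1987)]{Newey1987}
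Newey WK, Powell JL (1987) Asymmetric least squares estimation and testing. \emph{Econometrica} 55(4):819--847.

\bibitem[Patton et~al.(2019)]{Patton2019}
Patton AJ, Ziegel JF, Chen R (2019) Dynamic semiparametric models for expected shortfall (and Value-at-Risk). \emph{Journal of Econometrics} 211(2):388--413.

\bibitem[Rockafellar(1970)]{Rockafellar1970}
Rockafellar RT (1970) \emph{Convex Analysis} (Princeton University Press).

\bibitem[Rockafellar and Uryasev(2002)]{Rockafellar2002}
Rockafellar RT, Uryasev S (2002) Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance} 26(7):1443--1471.

\bibitem[Schnabel and Eilers(2009)]{Schnabel2009}
Schnabel SK, Eilers PHC (2009) Optimal expectile smoothing. \emph{Computational Statistics \& Data Analysis} 53(12):4168--4177.

\bibitem[Weber(2006)]{Weber2006}
Weber S (2006) Distribution-invariant risk measures, information, and dynamic consistency. \emph{Mathematical Finance} 16(2):419--441.

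\bibitem[Ziegel(2016)]{Ziegel2016}
Ziegel JF (2016) Coherence and elicitability. \emph{Mathematical Finance} 26(4):901--918.

\end{thebibliography}

\end{document}
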